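# $\mathcal L_\infty$ Model Reduction within a Constant Factor from $O(r)$ Large-Scale Norm Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a large descriptor system must be accessed to find a reduced system of order $r$ whose $\mathcal L_\infty$ error is within a constant factor of the global optimum $\varepsilon_r$. Let $\Lambda$ be the Lipschitz constant of the frequency response on the compactified imaginary axis, and let $\kappa\ge\max\{r,16\}$. For every real system with finite $\mathcal L_\infty$ norm, we construct a small system with error at most $12\max\{\varepsilon_r,\Lambda/\kappa\}$ from $O(r)$ large-scale $\mathcal L_\infty$-norm computations and $O(r\log\log\kappa)$ transfer function evaluations. The implied constants are absolute. The optimization problems solved along the way are small semidefinite programs, assumed to be solved exactly. If $\kappa\varepsilon_r\ge\Lambda$, a global solution of one small model reduction problem then gives a system of order $r$ within a factor 25 of the optimum. We also prove matching lower bounds, for $r\ge4$ and large $\kappa$, for deterministic methods that have only this access, with a fixed positive tolerance in the norm computations, and that must also handle unstable systems. Such a method needs $\Omega(r)$ norm computations unless its number of operations grows linearly in $\kappa$. With $O(r)$ norm computations, it needs $\Omega(r\log\log\kappa)$ evaluations.

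## 1. Introduction

The cost of reducing a large system is governed by the operations that involve the full system. Consider a real descriptor system
$$Ex'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)$$
of order $n$ with $m$ inputs and $p$ outputs. We assume only that its transfer function $H(s)=C(sE-A)^{-1}B+D$ has finite norm
$$\|H\|_{\mathcal L_\infty}=\sup_{\omega\in\mathbb R}\|H(\mathrm i\omega)\|,$$
where the norm of a matrix is its largest singular value. For a prescribed $r\ge1$, the $\mathcal L_\infty$ model reduction problem is
$$\varepsilon_r:=\inf\{\|H-G\|_{\mathcal L_\infty}:\ G\text{ is the transfer function of a real system of order at most }r\}.$$

We allow two large-scale operations.

- An *evaluation* returns $H(\mathrm i\omega)$ at a chosen $\omega\in\mathbb R\cup\{\infty\}$.
- A *norm computation* receives a real rational $G$ of finite norm, not necessarily stable or of order $r$. It returns a frequency $\omega$, together with $H(\mathrm i\omega)$, such that
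$$\|H(\mathrm i\omega)-G(\mathrm i\omega)\|\ \ge\ (1-\mathtt{tol})\,\|H-G\|_{\mathcal L_\infty}.\tag{1.1}$$

Here $\mathtt{tol}\in(0,1/10]$ is fixed. We call the left-hand side of (1.1) the *measured error* of $G$. An evaluation is a linear solve, whereas a norm computation is a global maximization over the frequency and is much more expensive [1].

Our bounds involve a parameter $\kappa\ge\max\{r,16\}$ and the quantities
$$\Lambda:=\sup_{\omega\in\mathbb R}\frac{1+\omega^2}{2}\|H'(\mathrm i\omega)\|,\qquad \eta:=\max\{\varepsilon_r,\ \Lambda/\kappa\}.$$
Thus $\eta=\varepsilon_r$ once $\kappa\varepsilon_r\ge\Lambda$. Light damping and high accuracy both call for a large $\kappa$. However, $\kappa$ enters the operation counts only through $\log\log\kappa$, and $\log_2\log_2 10^{100}<9$.

### 1.1. Literature and Contributions

Balanced truncation and Hankel norm approximation [9] require matrix equations of order $n$. Their error bounds involve sums of Hankel singular values rather than $\varepsilon_r$. The approaches in [7, 16, 18] lower the error by interpolation or local optimization. Exact minimization is NP-hard, as Ghane and Hassibi [8] have recently shown. Megretski [10] and Sou, Megretski and Daniel [17] introduced a quasi-convex relaxation, with a suboptimality factor that grows with $r$ for scalar systems.

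Our starting point is the subspace framework of Mengi [11]. Mengi observes that direct minimization of the error needs too many large-scale norm computations. That framework therefore works with a small substitute for $H$, and refines it at the frequency returned by each norm computation. In the reported experiments, a few norm computations suffice. The analysis is local and assumes smoothness, and the quality of the result depends on the initial guess. This leaves open whether any framework of this kind can guarantee a globally good result from few large-scale operations.

Greedy sampling also underlies the AAA algorithm [12] and the Loewner framework of Pradovera [14], who asks how many samples a given accuracy requires. Reduced basis methods have convergence rates in terms of Kolmogorov widths of the state [2], which are not controlled by $\varepsilon_r$. We know of no earlier bound, linear in $r$ and independent of $n$ and of the accuracy, on the number of greedy steps needed to reach an error $O(\varepsilon_r)$ for a general system.

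We prove the following results.

1. A deterministic method attains the error $12\eta$ with $O(r)$ norm computations and $O(r\log\log\kappa)$ evaluations (Theorem 5.1). The bound on norm computations does not depend on $n$, $m$, $p$, the poles or the accuracy. No initial guess is needed. With $O(r\log\log\kappa)$ operations of both kinds, the error is at most $2.5\eta$ (Theorem 5.2).
2. The system so obtained may have order larger than $r$. If $\kappa\varepsilon_r\ge\Lambda$, reducing it optimally to order $r$ solves the original problem within a factor 25, respectively 6. This remains true under stability or other constraints (Corollary 6.1).
3. For deterministic methods, $r\ge4$ and large $\kappa$, neither count in Theorem 5.1 can be lowered by more than a constant factor while the other is kept. At order $r=1$, the factor 1.15 already requires $\Omega(\log\kappa)$ operations (Theorem 7.1). These lower bounds use systems that need not be stable.

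Several ingredients come from elsewhere. The class $\mathcal R$ below is the relaxation of [10, 17]. Estimates for a rational function in terms of the Blaschke product of its poles appear in the work of Dyn'kin [6]. Lemma 2.2 adapts the partition into dyadic rings of Cohen, DeVore, Petrushev and Xu [4]. Halving paths to locate changes in a labeling is familiar from learning on trees and graphs [3, 5].

The main new ingredient is Lemma 2.1. It predicts increments of the unknown residual, with an error proportional to the current error and to the local pole density of the unknown optimal system. As a result, the same samples can be used at every level of accuracy.

### 1.2. Outline

Section 2 contains two estimates for rational functions. Section 3 describes the framework, and Section 4 shows that a large error forces progress. The complexity bounds follow in Section 5. Section 6 treats constraints on the reduced system, and Section 7 gives the lower bounds. We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$.

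## 2. Use of Harmonic Extensions

We work on the unit circle $\mathbb T$ with $f(\zeta)=H((\zeta-1)/(\zeta+1))$. This substitution preserves norms and orders, and $\Lambda$ is the Lipschitz constant of $\theta\mapsto f(e^{\mathrm i\theta})$. Norms of functions are supremum norms on $\mathbb T$ unless indicated otherwise. Integrals and lengths refer to normalized arc length. We write $\bar v$ for the entrywise conjugate of $v$ on $\mathbb T$, and $\widehat v$ for its harmonic extension to the disk. The space $\mathcal H_\infty$ consists of the bounded analytic functions on the disk.

We may assume that $f$ is not constant, so that $\eta>0$. For the analysis only, we fix a real $g$ of order at most $r$ with
$$\|f-g\|\le1.01\eta .$$

Let $\mathcal R$ be the class of quotients $P/a$, where $P$ and $a$ are Laurent polynomials with real coefficients and exponents in $[-r,r]$, $P$ is $p\times m$, and $a$ is scalar and positive on $\mathbb T$. Its members have order at most $2r\min\{m,p\}$. Multiplying the numerator and the common denominator of $g$ by the conjugate of the latter shows that $g\in\mathcal R$.

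A *pole function* of a rational $v$ is a scalar Blaschke product $\Theta_v$ of degree at most $r$ such that $\Theta_vv$ and $\Theta_v\bar v$ belong to $\mathcal H_\infty$. We put
$$\mu_v(z):=1-|\Theta_v(z)|^2 .$$
Every $P/a\in\mathcal R$ has a pole function. Indeed, the polynomial $\zeta^ra(\zeta)$ has winding number $r$, and we use its $r$ zeros in the disk.

We shall smooth functions slightly. Put $\rho=1-(300\kappa)^{-2}$ and $v^\circ(\zeta)=\widehat v(\rho\zeta)$. If $v_-$ is the sum of the principal parts of $v$ in the disk, then $v^\circ(\zeta)=(v-v_-)(\rho\zeta)+v_-(\zeta/\rho)$. The same applies to $\bar v$. Hence, for $v\in\mathcal R$, the function $v^\circ$ has a pole function whose zeros have modulus at most $\rho$.

The mean of $|\theta|$ against the Poisson kernel at $\rho$ is at most $\frac\pi2\sqrt{2(1-\rho)}$, by the inequality $|\theta|\le\frac\pi2|1-e^{\mathrm i\theta}|$ and Cauchy–Schwarz. Therefore $\|f-f^\circ\|\le0.01\eta$, and
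$$\|f-g^\circ\|\le1.02\eta .\tag{2.1}$$

### 2.1. Prediction of Increments

**Lemma 2.1.** *Let $z,z'$ be points of the disk whose hyperbolic distance is bounded by an absolute constant. Let $h$ be rational with pole function $\Theta_h$, and let $e>0$. By solving two semidefinite programs, one can compute from $h,e,z,z'$ a matrix $\Delta$ with the following properties.*

**(i)** $\|\Delta\|\lesssim e\,\mu_h(z)$.

**(ii)** *For every rational $v$ with pole function $\Theta_v$ and $\|v-h\|\le e$, the difference $u=v-h$ satisfies*
$$\|\widehat u(z')-\widehat u(z)-\Delta\|\lesssim e\,\mu_v(z).$$

*Proof.* Let $k_z(\zeta)=1/(1-\bar z\zeta)$, and define
$$\ell(F):=\int F\,(k_{z'}-k_z)=(\bar z'-\bar z)\int F\,\zeta\,k_zk_{z'} .$$
The map $\ell$ vanishes on $\mathcal H_\infty$. Since the Poisson kernel is $k_z+\bar k_z-1$,
$$\widehat u(z')-\widehat u(z)=\ell(u)+\overline{\ell(\bar u)}.\tag{2.2}$$

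For a scalar $\psi\in\mathcal H_\infty$ with $\|\psi\|\le1$, put
$$\varphi=\overline{\psi(z)}+\overline{\psi(z')}-\overline{\psi(z)\psi(z')}\,\psi .$$
Then $\|\varphi\|\le3$ and $1-\psi\varphi=(1-\overline{\psi(z)}\psi)(1-\overline{\psi(z')}\psi)$. The reproducing property of $k_z$ gives
$$\|(1-\overline{\psi(z)}\psi)k_z\|_{L^2}^2\le\frac{1-|\psi(z)|^2}{1-|z|^2},$$
and likewise at $z'$. The bound on the hyperbolic distance gives $|z-z'|^2\lesssim(1-|z|^2)(1-|z'|^2)$. By the Schwarz–Pick lemma, it also gives $1-|\psi(z')|^2\lesssim1-|\psi(z)|^2$. Subtracting an element of $\mathcal H_\infty$ from $F$ and applying Cauchy–Schwarz, we obtain
$$\|\ell((1-\psi\varphi)F)\|\lesssim(1-|\psi(z)|^2)\operatorname{dist}(F,\mathcal H_\infty).\tag{2.3}$$
If $\Theta$ is a Blaschke product with $\Theta F\in\mathcal H_\infty$, the choice $\psi=\Theta$ makes $\ell(\psi\varphi F)$ vanish. In that case
$$\|\ell(F)\|\lesssim(1-|\Theta(z)|^2)\operatorname{dist}(F,\mathcal H_\infty).\tag{2.4}$$

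Now choose $\psi$ as a solution of the convex problem
$$\max\{\operatorname{Re}\psi(z):\ \psi\in\mathcal H_\infty,\ \|\psi\|\le1,\ \operatorname{dist}(\psi h,\mathcal H_\infty)\le e\},\tag{2.5}$$
and put $\Delta_1=-\ell(\psi\varphi h)$. By (2.4) with $\Theta=\Theta_h$, we have $\|\Delta_1\|\lesssim e\mu_h(z)$.

Let $v$ be as in (ii). Every unimodular multiple of $\Theta_v$ is feasible in (2.5), so $1-|\psi(z)|^2\le\mu_v(z)$. Also $\operatorname{dist}(\psi\varphi v,\mathcal H_\infty)\le6e$. In the identity
$$\ell(u)-\Delta_1=\ell(\psi\varphi v)+\ell((1-\psi\varphi)u),$$
we bound the first term by (2.4) with $\Theta=\Theta_v$, and the second by (2.3). This gives $\|\ell(u)-\Delta_1\|\lesssim e\mu_v(z)$. Construct $\Delta_2$ in the same way from $\bar h$. By (2.2), the matrix $\Delta=\Delta_1+\overline{\Delta_2}$ satisfies (i) and (ii).

It remains to express (2.5) as a semidefinite program. Let $\Theta$ be $\Theta_h$ with additional zeros at $z$ and $z'$. The objective, the distance constraint and $\Delta_1$ depend only on the class of $\psi$ modulo $\Theta\mathcal H_\infty$. Each class contains a unique polynomial $\psi_0$ of degree less than $\deg\Theta\le r+2$.

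By Sarason's theorem [15], the class contains a function of norm at most one if and only if $\|\psi_0(S)\|\le1$, where $S$ is the shift compressed to $\mathcal H_2\ominus\Theta\mathcal H_2$. By the matrix Nehari theorem [13, Chapter 2], $\operatorname{dist}(\psi_0h,\mathcal H_\infty)$ is the norm of the Hankel operator with symbol $\psi_0h$. Since $\Theta_hh\in\mathcal H_\infty$, this operator is represented in fixed orthonormal bases by a matrix of size at most $rp\times rm$. Both constraints are thus norm bounds on matrices that are linear in $\psi_0$. The feasible set is compact and contains zero. ∎

### 2.2. A Tree of Frequency Intervals

Let $\tau\in(0,1)$ be a small absolute constant, to be fixed in Section 4. The constants in $\lesssim$ do not depend on $\tau$. Let $L$ be the least integer with
$$2^{-L}\le\tau(1-\rho)/(4r).\tag{2.6}$$
Since $r\le\kappa$, we have $L=O(\log\kappa)$.

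The half-open dyadic arcs of lengths $1,\frac12,\dots,2^{-L}$ are the *nodes* of a binary tree. To a node $I$ with midpoint $\zeta_I$ we attach the point $z_I=(1-|I|)\zeta_I$. A *link* joins a node to a child, or to an adjacent arc of equal length. The points of linked nodes are at a bounded hyperbolic distance. A *chain* is a path that descends from parent to child, possibly consisting of one node. Every node counts as its own ancestor and descendant.

A *marked set* $\mathcal M$ is a set of nodes that contains the root and is closed under lowest common ancestors. It determines the following objects.

- The *skeleton* consists of all ancestors of marked nodes.
- The *cells* are the connected components of the tree with $\mathcal M$ removed, together with a singleton cell for each marked leaf. There are at most $2|\mathcal M|$ cells. The largest node of a cell is its *top*.
- A *probe* of a node $I$ in a cell is the midpoint of a leaf below $I$, chosen so that all nodes of the chain from $I$ to this leaf, except possibly $I$, are off the skeleton. This leaf lies in the cell of $I$.

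Probes exist because an unmarked node cannot have both children on the skeleton. Whenever nodes are added to a marked set, we close it under lowest common ancestors again. This adds at most one further node for each new node, namely its lowest ancestor on the current skeleton.

**Lemma 2.2.** *Let $v\in\mathcal R$. The sum of $\mu_{v^\circ}(z_K)$ over the nodes $K$ of any chain is $\lesssim r$. Moreover, there is a marked set $\mathcal P_v$ without leaves, with $|\mathcal P_v|\le2r/\tau+1$, such that this sum is $\lesssim\tau$ for every chain that avoids $\mathcal P_v$.*

*Proof.* For each zero $a$ of $\Theta_{v^\circ}$, let $\nu_a$ be the probability measure with density $(1-|a|^2)/|\zeta-a|^2$. Let $\nu=\sum_a\nu_a$, counting multiplicities. Its mass is at most $r$. By (2.6), each leaf has mass less than $\tau$.

Process the tree from the leaves upward. Select a node if the part of it not covered by previously selected nodes has mass at least $\tau$. At most $r/\tau$ nodes are selected, and none is a leaf. Let $\mathcal P_v$ be the smallest marked set containing them.

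Consider a chain from $I$ down to a leaf with midpoint $\zeta$. Fix a zero $a$ with Blaschke factor $b_a$, and put $d=|\zeta-a|$ and $t=\min\{|I|,d\}$. For $K$ in the chain, $|1-\bar az_K|$ is at least $|K|$ and at least $d-(1+\pi)|K|$. It is therefore $\gtrsim|K|+d$. Summing geometric series gives
$$\sum_K\bigl(1-|b_a(z_K)|^2\bigr)\lesssim(1-|a|^2)\sum_K\frac{|K|}{(|K|+d)^2}\lesssim\frac{(1-|a|^2)\,t}{d^2}.\tag{2.7}$$
The last quotient is at most 2. Since $\mu_{v^\circ}\le\sum_a(1-|b_a|^2)$ and every chain extends to a leaf, the first claim follows.

A chain that avoids $\mathcal P_v$ extends to a leaf while still avoiding $\mathcal P_v$, by means of a probe. Consider such an extended chain. Let $U$ be its top $I$ with all arcs of $\mathcal P_v$ below $I$ removed. Then $\nu(U)<\tau$, because $I$ was not selected.

The leaf of the chain lies in $U$. Every other node of the chain has a child off the skeleton of $\mathcal P_v$, and this child lies in $U$. Hence $|K\cap U|\ge|K|/2$ for every dyadic arc $K$ with $\zeta\in K\subseteq I$, including arcs shorter than a leaf. Choose such an arc with $t/2<|K|\le t$. Its points are within $(1+2\pi)d$ of $a$, so $\nu_a(U)\gtrsim(1-|a|^2)t/d^2$. Summing (2.7) over $a$ bounds the sum along the chain by a constant times $\nu(U)<\tau$. ∎

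To compute $\mathcal P_v$, only the nodes with $\nu(I)\ge\tau$ and their children need to be visited. There are $O(rL/\tau)$ of them.

## 3. A Sampling Framework

The framework maintains a marked set $\mathcal M$, which is refined toward the unknown set $\mathcal P_g$. Every cell $Q$ has a *sample* $y_Q$, a point in one of its leaves at which $f$ has been evaluated. When $\mathcal M$ grows, the old samples are kept, and one evaluation is made for each cell left without a sample.

**Correction.** Let $h\in\mathcal R$ and $e>0$, where $e$ is intended as a bound on $\|g-h\|$. Let $R=f-h^\circ$ be the residual. Orient each link once, and let $\Delta(I,I')$ be the matrix of Lemma 2.1 for $h^\circ,e,z_I,z_{I'}$. Put $\Delta(I',I)=-\Delta(I,I')$. For a walk $\Pi$ along links, $\Delta(\Pi)$ is the sum of these matrices. For a node $I$ in a cell $Q$, we predict the residual by
$$W(I):=R(y_Q)+\Delta(\text{tree path from the leaf of }y_Q\text{ to }I).$$

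Let $\mathcal M'$ be the smallest marked set containing $\mathcal M\cup\mathcal P_h$. Each of its cells lies in a cell of $\mathcal M$, and no new evaluations are made for it. List the tops of its cells as $I_1,\dots,I_N$, in order of nonincreasing length. With $q=\lceil\log_2(Nr/\tau)\rceil$, define
$$\chi_I(\zeta)=\Bigl[1+\Bigl(\frac{|\zeta-\zeta_I|^2}{2s_I^2}\Bigr)^q\Bigr]^{-1},\qquad s_I=\sup_{\xi\in I}|\xi-\zeta_I| .$$
These functions are rational on $\mathbb T$. We blend the predictions from coarse to fine by
$$w_0=0,\qquad w_j=(1-\chi_{I_j})w_{j-1}+\chi_{I_j}W(I_j),\qquad w=w_N .\tag{3.1}$$
The result of the correction is the real rational function
$$\mathrm{Correct}(h,e)(\zeta):=h^\circ(\zeta)+\tfrac12\bigl(w(\zeta)+\overline{w(\bar\zeta)}\bigr).$$
Its order is $O(\min\{m,p\}(r+Nq))$.

**Compression.** For a real rational $\widetilde h$, we let $\mathrm{Compress}(\widetilde h)$ be any $h\in\mathcal R$ with
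$$\|\widetilde h-h\|\le\operatorname{dist}(\widetilde h,\mathcal R)+\delta,$$
where $\delta$ is set in Algorithm 1. As in [10, 17], it is found by bisection on $t$ in the conditions $a\ge1$ and $\|a\widetilde h-P\|\le ta$ on $\mathbb T$. After clearing a positive denominator, these conditions say that a matrix Laurent polynomial, affine in $(a,P)$, is positive semidefinite on $\mathbb T$. By the matrix Fejér–Riesz factorization, this is a semidefinite feasibility problem. Since $g\in\mathcal R$,
$$\|f-\mathrm{Compress}(\widetilde h)\|\le2\|f-\widetilde h\|+1.01\eta+\delta .\tag{3.2}$$

In the first phase of Algorithm 1, each iteration tries to halve the error repeatedly using only the stored samples. One norm computation then locates the level at which this process failed. The second phase improves the constant in the error bound.

> **Algorithm 1 (Sampling framework).** *Input:* $r$ and $\kappa$.
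>
> 1. Let $h_0$ be the constant $f(1)$, and let $d_0$ be twice its measured error. Put $d_j=2^{-j}d_0$, $\delta=d_0/(200\kappa)$, $M=\lceil\log_2\kappa\rceil$, $T=\lceil6r/\tau\rceil+4$ and $\mathcal M=\{\text{root}\}$.
> 2. *First phase.* Repeat $T$ times:
>    - (a) For $j=0,\dots,M-1$, set $\widetilde h_j=\mathrm{Correct}(h_j,15d_j)$ and $h_{j+1}=\mathrm{Compress}(\widetilde h_j)$. If $\|h_{j+1}-h_j\|>2d_j$, leave this loop with $t=j$. If this never happens, put $t=M$.
>    - (b) Let $\gamma$ be the measured error of $h_t$. Let $j_*$ be the largest $j\le t$ with $\gamma\le5d_j$.
>    - (c) Apply Algorithm 2 to $\widetilde h_j$ for each $j\in\{j_*-1,j_*\}\cap[0,M-1]$. Afterwards, add all returned nodes to $\mathcal M$.
> 3. Among the functions $h_t$ of the first phase, let $h_\star$ be one with the least measured error $\gamma_\star$.
> 4. *Second phase.* Repeat $T$ times: apply Algorithm 2 to $\mathrm{Correct}(h_\star,4\gamma_\star)$, and add the returned nodes to $\mathcal M$.
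> 5. Among $h_\star$ and the functions formed in step 4, return one with the least measured error.

If a measured error is ever zero, we stop and return that function.

### 3.1. Refinement Step

Fix the pair $(h,e)$ of a correction. For points $y,y'$ and a walk $\Pi$ from the leaf of $y$ to the leaf of $y'$, define the *discrepancy*
$$\Gamma_\Pi(y,y'):=R(y')-R(y)-\Delta(\Pi).$$
We omit $\Pi$ when it is the tree path. Discrepancies add when walks are concatenated, and a link traversed in both directions cancels.

Let $\zeta$ lie in the leaf $X$. A pair $(I,I')$ is *admissible* for $\zeta$ if

- $I$ is one of the tops $I_1,\dots,I_N$;
- $I'$ is an ancestor of $X$ in the same $\mathcal M'$-cell as $X$;
- $I$ and $I'$ are equal, or are adjacent arcs of equal length.

Let $Q$ be the $\mathcal M$-cell of $I$. The *route* of the pair follows the tree path from the leaf of $y_Q$ to $I$, passes to $I'$, and descends to $X$. It consists of at most three chains.

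> **Algorithm 2 (Refinement step).** *Input:* $\widetilde h=\mathrm{Correct}(h,e)$.
>
> 1. Perform a norm computation with $\widetilde h$. Of the returned point and its conjugate, let $\zeta$ be one at which $\|R-w\|$ is larger.
> 2. Choose an admissible pair $(I,I')$ for $\zeta$ whose route $\Pi$ maximizes $\|\Gamma_\Pi(y_Q,\zeta)\|$.
> 3. Evaluate $f$ at probes $y$ of $I$ and $y'$ of $I'$, with $y=y'$ if $I=I'$.
> 4. Return $I$, $I'$, the leaves of $y$ and $y'$, and the nodes returned by $\mathrm{Bisect}(y_Q,y)$ and $\mathrm{Bisect}(y',\zeta)$.

All probes refer to $\mathcal M$. The routine $\mathrm{Bisect}(x,x')$ receives two points whose leaves lie in one cell. It returns nothing if these leaves coincide or if $\Gamma(x,x')=0$.

Otherwise, let $J_0,\dots,J_l$ be the tree path between the leaves, so that $l\le2L$. Put $x_0=x$ and $x_l=x'$, and let $x_i$ be a probe of $J_i$ for $0<i<l$. Call $i$ a *left* index if
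$$\|\Gamma(x_i,x')\|\ge\tfrac12\|\Gamma(x,x')\|.$$
The index $0$ is left and the index $l$ is not. Bisection finds, with $O(\log L)$ evaluations, a left index $i$ such that $i+1$ is not left. The routine returns $J_i$, $J_{i+1}$ and the leaves of $x_i$ and $x_{i+1}$.

## 4. Approximation Properties of the Sampling Framework

Throughout this section we consider a correction with $\|g-h\|\le e$. The first lemma shows that a large discrepancy reveals a node of $\mathcal P_g$.

**Lemma 4.1.** *Let $\tau$ be sufficiently small. If a walk $\Pi$ consists of at most three chains, traversed in either direction, and avoids $\mathcal P_g$, then*
$$\|\Gamma_\Pi(y,y')\|\le\vartheta:=2.04\eta+10^{-6}e .$$

*Proof.* Put $u=g^\circ-h^\circ$, so that $\|u\|\le e$. Since $\widehat u(z)=\widehat{(g-h)}(\rho z)$, the gradient of $\widehat u$ is $\lesssim e/(1-\rho)$ on the closed disk. By (2.6), $\|u(y)-\widehat u(z_X)\|\lesssim\tau e$ whenever $y$ lies in the leaf $X$. By (2.1), $\|R-u\|\le1.02\eta$.

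Let $X$ and $X'$ be the leaves of $y$ and $y'$. Adding the estimates of Lemma 2.1(ii), with $v=g^\circ$, along $\Pi$ and applying Lemma 2.2 gives
$$\|\widehat u(z_{X'})-\widehat u(z_X)-\Delta(\Pi)\|\lesssim\tau e .$$
Hence $\|\Gamma_\Pi(y,y')\|\le2.04\eta+O(\tau e)$, with a constant independent of $\tau$. ∎

**Lemma 4.2.** *Let $\tau$ be sufficiently small, and let $\gamma$ be the error measured in Algorithm 2. Then the chosen route satisfies*
$$\|\Gamma_\Pi(y_Q,\zeta)\|\ge\gamma-0.01\eta-10^{-6}e .$$

*Proof.* Since $R(\bar\zeta)=\overline{R(\zeta)}$, the choice of $\zeta$ ensures $\|R(\zeta)-w(\zeta)\|\ge\gamma$.

Let $I^*$ be the union of $I$ and its adjacent arcs of equal length. On $I$ we have $\chi_I\ge1-2^{-q}$. If $|I|=\frac12$, then $I^*=\mathbb T$. If $|I|\le\frac14$, every point outside $I^*$ is at distance at least $2s_I$ from $\zeta_I$, because $\sin3x\ge2\sin x$ on $[0,\pi/8]$. Hence $\chi_I\le2^{-q}$ outside $I^*$.

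In (3.1), replace $\chi_{I_j}(\zeta)$ by $1$ if $\zeta\in I_j$, and by $0$ if $\zeta\notin I_j^*$. Each replacement changes $w(\zeta)$ by at most $2^{1-q}\max_j\|W(I_j)\|$. Lemmas 2.1(i) and 2.2 give
$$\|W(I_j)\|\lesssim\|R\|+re\lesssim\eta+re .\tag{4.1}$$
The total change is therefore $\lesssim\tau(\eta+e)$.

Let $I_{j_0}$ be the top of the $\mathcal M'$-cell of the leaf $X$ containing $\zeta$. Its weight has been replaced by $1$. The modified value is thus a convex combination of matrices $W(I_j)$ with $j\ge j_0$ and $\zeta\in I_j^*$. For one such $I=I_j$,
$$\|R(\zeta)-W(I)\|\ge\gamma-O(\tau(\eta+e)).$$
Let $I'$ be the ancestor of $X$ with $|I'|=|I|$. Since $|I|\le|I_{j_0}|$ and $\zeta\in I^*$, the pair $(I,I')$ is admissible.

The discrepancy of its route is $R(\zeta)-W(I)$ minus the sum of the $\Delta$'s from $I$ through $I'$ to $X$. The nodes of this last part lie in cells of $\mathcal M'$, so they avoid $\mathcal P_h$. By Lemmas 2.1(i) and 2.2, that sum is $\lesssim\tau e$. The claim follows for small $\tau$. ∎

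We now fix $\tau$ so that both lemmas hold. To measure progress, partition $\mathcal P_g$ into blocks. Nodes in the same $\mathcal M$-cell form a block, and each node of $\mathcal P_g\cap\mathcal M$ is a block by itself. Define
$$\Phi(\mathcal M):=|\mathcal P_g\cap\text{skeleton of }\mathcal M|+|\mathcal P_g\cap\mathcal M|+\text{number of blocks}.$$
Each term is nondecreasing as $\mathcal M$ grows, and
$$0\le\Phi(\mathcal M)\le3|\mathcal P_g|<T.\tag{4.2}$$

**Lemma 4.3.** *If the error measured in Algorithm 2 exceeds $10.3\eta+10^{-5}e$, then marking the returned nodes increases $\Phi$.*

*Proof.* By Lemma 4.2, $\|\Gamma_\Pi(y_Q,\zeta)\|>5\vartheta$. Let $\Pi'$ be the walk that ascends from the leaf of $y$ to $I$, passes to $I'$, and descends to the leaf of $y'$. Then
$$\Gamma_\Pi(y_Q,\zeta)=\Gamma(y_Q,y)+\Gamma_{\Pi'}(y,y')+\Gamma(y',\zeta).$$
Either the middle term has norm greater than $\vartheta$, or one of the other terms has norm greater than $2\vartheta$. Note that a node of $\mathcal P_g$ lying in a cell is unmarked, since $\mathcal P_g$ has no leaves.

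In the first case, $\Pi'$ contains a node of $\mathcal P_g$ by Lemma 4.1. If this node is $I$ or $I'$, it becomes marked. Otherwise it is off the skeleton, and it joins the skeleton when the leaves of $y$ and $y'$ are marked. In both situations $\Phi$ increases.

In the second case, one call $\mathrm{Bisect}(x,x')$ has $\|\Gamma(x,x')\|>2\vartheta$. The two leaves are distinct by Lemma 4.1. The index $i$ found by the routine satisfies
$$\|\Gamma(x_i,x')\|>\vartheta\qquad\text{and}\qquad\|\Gamma(x,x_{i+1})\|>\vartheta .$$
Hence both corresponding tree paths meet $\mathcal P_g$. The first path lies in $\{J_i,\dots,J_l\}$ together with the chain from $J_i$ to the leaf of $x_i$. The second lies in $\{J_0,\dots,J_{i+1}\}$ together with the chain from $J_{i+1}$ to the leaf of $x_{i+1}$.

If one of these two chains meets $\mathcal P_g$, then $\Phi$ increases as in the first case. Otherwise $\mathcal P_g$ contains nodes $J_a$ and $J_b$ with $a<i$ and $b>i+1$. They belong to the same cell, and marking $J_i$ separates them. The number of blocks then increases. ∎

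## 5. A Global Complexity Result Regarding Algorithm 1

We treat the small-scale subproblems as solved exactly.

**Theorem 5.1.** *Let $H$ be real with $\|H\|_{\mathcal L_\infty}<\infty$, and let $r\ge1$ and $\kappa\ge\max\{r,16\}$. Algorithm 1 returns a real system $\widetilde H$ with*
$$\|H-\widetilde H\|_{\mathcal L_\infty}\le12\max\{\varepsilon_r,\Lambda/\kappa\}.$$
*Moreover, the following bounds hold with absolute constants.*

**(i)** *It performs $O(r)$ norm computations and $O(r\log\log\kappa)$ evaluations.*

**(ii)** *The system $\widetilde H$, and every system passed to a norm computation, has order $O(\min\{m,p\}\,r\log2r)$.*

**(iii)** *The remaining work does not involve the large system. It consists of semidefinite programs, polynomial root computations, small $\mathcal L_\infty$-norm computations and elementary operations. Their number and sizes are polynomial in $r$, $m$, $p$ and $\log\kappa$.*

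*Proof.* By (1.1), a true error is at most $10/9$ times the measured error, and in particular at most twice it. Thus $\|f-h_0\|\le d_0\le2\pi\Lambda$. It follows that $d_M\le2\pi\eta$. Also $\delta\le d_j/100$ for $j\le M$.

*First phase.* Consider one iteration, and put $\alpha_j=\|f-h_j\|/d_j$. The stopping rule in step 2(a) gives
$$\|h_j-h_t\|\le4d_j\qquad(0\le j\le t).\tag{5.1}$$
In particular $\gamma\le5d_0$, so $j_*$ exists.

We claim that $\Phi$ increases if $\gamma>1000\eta$. In this case $d_{j_*}>200\eta$, and therefore $j_*<M$. For $j\le j_*$, inequality (5.1) gives
$$\alpha_j\le(2\gamma+4d_j)/d_j\le14 .$$

Next we find $j\in\{j_*-1,j_*\}$ with $j\ge0$ and $\alpha_{j+1}>1$. If $j_*<t$, then $\gamma>5d_{j_*+1}$, and (5.1) shows that $j=j_*$ will do. If $j_*=t$, then $t<M$, and the stopping rule gives
$$2d_t<\|h_{t+1}-h_t\|\le(\alpha_t+\alpha_{t+1}/2)\,d_t .$$
So $\alpha_{t+1}>1$ or $\alpha_t>1$. The latter implies $t\ge1$, because $\alpha_0\le1$. We take $j=t$ or $j=t-1$ accordingly.

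For this $j$ we have $\|g-h_j\|\le14d_j+1.01\eta\le15d_j$. The results of Section 4 therefore apply to $\widetilde h_j$ with $e=15d_j$. By (3.2),
$$d_j/2<\|f-h_{j+1}\|\le2\|f-\widetilde h_j\|+1.01\eta+d_j/100 .$$
Hence $\|f-\widetilde h_j\|>0.24d_j$, and the measured error of $\widetilde h_j$ exceeds $0.2d_j>10.3\eta+10^{-5}e$. Lemma 4.3 and the monotonicity of $\Phi$ prove the claim.

By (4.2), the integer $\Phi$ cannot increase in all $T$ iterations. Consequently $\gamma_\star\le1000\eta$.

*Second phase.* If $\gamma_\star\le2\eta$, the returned function has error at most $2\eta/0.9$. Otherwise $e=4\gamma_\star$ satisfies
$$\|g-h_\star\|\le2\gamma_\star+1.01\eta\le e\le4000\eta .$$
By Lemma 4.3 and (4.2), some iteration of the second phase has measured error at most $10.3\eta+10^{-5}e\le10.34\eta$. The returned function thus has error at most $10.34\eta/0.9<12\eta$.

*Cost.* There are $2T=O(r)$ iterations. Each performs at most three norm computations, uses $O(\log L)$ evaluations for probes, and adds $O(1)$ nodes to $\mathcal M$. Hence $|\mathcal M|=O(r)$ throughout, and the samples $y_Q$ cost $O(r)$ evaluations in total. This proves (i). It also gives $N=O(r)$ and $q=O(\log2r)$, which proves (ii).

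There are $O(r\log\kappa)$ corrections and compressions. Each correction or refinement needs $\Delta$ on $O(NL+L\log L)$ links. By (5.1) and the first inequality in (4.1), which holds for every correction, each function to be compressed is within $O(rd_0)$ of $h_0\in\mathcal R$. A compression therefore needs $O(\log\kappa)$ bisection steps. This proves (iii). ∎

More norm computations give a smaller constant.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, the error can be lowered to $2.5\eta$ with $O(r')$ norm computations and evaluations, where $r'=r\log\log\kappa$. The systems involved have order $O(\min\{m,p\}\,r'\log2r')$.*

*Proof.* As above, we may assume $\|g-h_\star\|\le e=4\gamma_\star\le4000\eta$. The skeleton nodes of a cell form a chain of at most $L$ nodes, which we call its *spine*. The spine containing a given unmarked skeleton node can only shrink as $\mathcal M$ grows.

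Continue the second phase, but replace steps 3 and 4 of Algorithm 2 by the following rule. Mark $I$ and the leaves of $y_Q$ and $\zeta$. Also mark a middle node of each nonempty spine of the cells containing these two leaves. An iteration now costs one norm computation and adds $O(1)$ marked nodes.

Suppose that the measured error exceeds $2.05\eta+2\cdot10^{-6}e$. By Lemmas 4.1 and 4.2, the route contains a node of $\mathcal P_g$. Every node of the route is an ancestor of $I$ or of one of the two leaves. So this node either joins the skeleton, or becomes marked, or has the length of its spine at least halved. This can happen at most $2+\log_2L$ times for each node of $\mathcal P_g$.

After more than $(2r/\tau+1)(2+\log_2L)$ iterations, some measured error is therefore at most $2.06\eta$. The function with the least measured error has error at most $2.06\eta/0.9<2.5\eta$. The bounds on the evaluations and the orders follow from $|\mathcal M|=O(r')$. ∎

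The proofs use only that $f$ is Lipschitz continuous and satisfies $f(\bar\zeta)=\overline{f(\zeta)}$. Both theorems thus also hold for nonrational transfer functions with these properties.

## 6. Dealing with Order and Stability Constraints

The system $\widetilde H$ approximates the objective uniformly over all reduced systems. Constraints can therefore be imposed without returning to the large system.

**Corollary 6.1.** *Let $\widetilde H$ be as in Theorem 5.1, and suppose $\kappa\varepsilon_r\ge\Lambda$.*

**(i)** *Let $\mathcal K$ be any set of real systems of order at most $r$, for instance all of them or the asymptotically stable ones. If $G_\star$ minimizes $\|\widetilde H-G\|_{\mathcal L_\infty}$ over $\mathcal K$, then*
$$\|H-G_\star\|_{\mathcal L_\infty}\le25\inf_{G\in\mathcal K}\|H-G\|_{\mathcal L_\infty}.$$
*With the system of Theorem 5.2, the factor is $6$.*

**(ii)** *One compression of $\widetilde H$ gives a system of order at most $2r\min\{m,p\}$ with error at most $26\varepsilon_r$.*

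*Proof.* For $G\in\mathcal K$, the triangle inequality gives
$$\|H-G_\star\|_{\mathcal L_\infty}\le\|H-G\|_{\mathcal L_\infty}+2\|H-\widetilde H\|_{\mathcal L_\infty}.$$
Since $\eta=\varepsilon_r\le\|H-G\|_{\mathcal L_\infty}$, this proves (i). Part (ii) follows from (3.2) and $\delta\le2\pi\eta/200$. ∎

The minimization in (i) is nonconvex, and it is NP-hard in general [8]. Its size does not depend on $n$. Part (ii) needs only semidefinite programs.

## 7. Lower Bounds on the Number of Large-Scale Operations

We now allow unlimited small-scale work and norm computations with systems $G$ of any order. We also let both operations return any fixed number of derivatives of $H$, as the Hermite interpolation in [11] would require.

**Theorem 7.1.** *Fix $K\ge1$, $r\ge1$ and $\mathtt{tol}\in(0,1/10]$, and put $k=\lfloor r/4\rfloor$. There are $c>0$ and $\kappa_0$, depending only on $K$ and $r$, such that the following holds for $\kappa\ge\kappa_0$. Suppose a deterministic method accesses $H$ only through at most $N_1$ norm computations and $N_2$ evaluations. Suppose it returns a system with error at most $K\eta$ for every real scalar $H$ of finite norm, stable or not, and for all answers permitted by (1.1).*

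**(i)** *If $r\ge4$, then $N_1\ge k$ or $N_1+N_2\ge c\kappa$.*

**(ii)** *If $r\ge4$, then $N_1\log(36k/\mathtt{tol})+N_2\log3\ge k\log(c\log\kappa)$.*

**(iii)** *If $r=1$, $K\le1.15$ and the returned system has order at most one, then $N_1+N_2\ge c\log\kappa$.*

Parts (i) and (ii) place no restriction on the order of the returned system. For large $\kappa$, they show that each count in Theorem 5.1(i) is optimal up to a constant factor, given the other.

*Proof.* We begin with two observations.

*Smooth functions may be used as inputs.* Let $F$ be smooth on $\mathbb T$ with $F(\bar\zeta)=\overline{F(\zeta)}$. Suppose the method receives answers that are correct for $F$, with tolerance $\mathtt{tol}/2$. A finite part of the run involves finitely many points. Approximating $F$ and its derivatives by real Laurent polynomials, and correcting by Hermite interpolation, gives rational functions that have the same data at these points and tend to $F$ in $C^1$.

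For approximants close enough to $F$, all answers satisfy (1.1). The only exception is a query $G=F$, and then $F$ is itself rational. Since $\eta$ is continuous in the $C^1$ norm, the operation counts and the error guarantee apply to $F$.

*An adversary with slots.* Suppose $F$ is fixed outside finitely many disjoint closed sets, called slots. On each slot it has one of finitely many shapes, one of which is called empty. Initially all slots are undecided. If an evaluation falls into an undecided slot, the adversary declares the slot empty.

For a norm computation with $G$, the adversary maximizes $|F(\zeta)-G(\zeta)|$ over all points and all completions of the decisions made so far. It returns the maximizing point. If that point lies in an undecided slot, it fixes this slot as in the maximizing completion. The answer is an exact maximizer for every completion that remains possible. Each operation decides at most one slot, and only norm computations create nonempty slots.

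*A family of bumps.* For (i) and (ii), choose $b>0$, $\alpha\in(0,\frac12)$ and a smooth even function $\beta$ with the following properties. It is nonincreasing on $[0,\infty)$, equals $1$ on $[-\alpha,\alpha]$, vanishes outside $[-1,1]$, and is within $1/(4Kk)$ of $1/(1+bx^2)$ on $\mathbb R$. This is possible by taking $b$ large and then $\alpha$ small. Consider sums
$$F(e^{\mathrm i\theta})=\sum_i\beta\bigl((\cos\theta-c_i)/w_i\bigr)$$
of at most $k$ bumps with disjoint supports and widths $w_i\ge w_*:=4K\|\beta'\|/\kappa$. Each bump is within $1/(4Kk)$ of a real rational function of order four. Thus $\varepsilon_r(F)\le1/(4K)$ and $\Lambda(F)/\kappa\le1/(4K)$. The output must be within $1/4$ of $F$, so two such functions at distance one cannot produce the same run.

**(i)** Use at least $c\kappa$ disjoint intervals of length $2w_*$ in the variable $\cos\theta$ as slots. Each is either empty or holds a bump. If $N_1<k$ and $N_1+N_2<c\kappa$, the run ends with at most $k-1$ bumps and an undecided slot. Leave all other undecided slots empty. The two choices for the last slot give functions at distance one, a contradiction.

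**(ii)** Put $c_i=-1+(2i-1)/k$ and $w_i=\alpha^{2t_i}/k$ for $i=1,\dots,k$. The positive integers $t_i$ range over all values with $w_i\ge w_*$. This gives at least $(c\log\kappa)^k$ candidates, any two at distance one.

At a given point, only a bump with a nearest center matters. Its closed transition regions for different values of $t_i$ are disjoint. An evaluation, including derivatives, therefore has at most three possible answers. The adversary gives the most frequent one.

Now consider a norm computation with $G$ while at least two candidates remain. At most one candidate has error less than $1/2$, and we discard it. The remaining errors lie in an interval $[\gamma,3\gamma]$. Split this interval into at most $3/\mathtt{tol}$ intervals whose endpoints have ratio at least $1-\mathtt{tol}/2$.

For each candidate $F$, choose a maximizer $\zeta_F$ of $|F-G|$. Group the candidates by their error interval, by the index $i$ of a center nearest to $\operatorname{Re}\zeta_F$, and by whether $F(\zeta_F)\ge\operatorname{Re}G(\zeta_F)$. Keep the largest group.

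If the last inequality holds in this group, let $F_0$ be a member with the narrowest $i$th bump. Otherwise let it be a member with the widest. By monotonicity of $\beta$, every member $F$ satisfies
$$|F(\zeta_{F_0})-G(\zeta_{F_0})|\ge\|F_0-G\|\ge(1-\mathtt{tol}/2)\|F-G\| .$$
The adversary returns $\zeta_{F_0}$ with the most frequent data at that point. The fraction of candidates retained is at least
$$\frac12\cdot\frac{\mathtt{tol}}3\cdot\frac1{2k}\cdot\frac13=\frac{\mathtt{tol}}{36k}.$$
If the inequality in (ii) failed, at least two candidates would survive the whole run, a contradiction.

**(iii)** We describe $F$ as a function of $\omega\ge0$ and extend it by conjugation. Put $\omega_1=\kappa^{-1/4}$ and $\omega_2=\kappa^{1/4}$. Let $F_0$ be real, smooth and nondecreasing, with derivative $O(1)$ in $\log\omega$. Let it equal $-1.7$ for $\omega\le\omega_1$, zero on $[2\omega_1,\omega_2/2]$, and $1.7$ for $\omega\ge\omega_2$.

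In the variable $\log\omega$, place slots of length $\kappa^{-1/4}$, separated by gaps of the same length, across $[\omega_1/100,100\omega_2]$. Omit any slot containing $\omega_1$ or $\omega_2$. A nonempty slot has one of the two shapes $(1-\beta)F_0\pm0.7\mathrm i\beta$. Here $\beta$ is a fixed smooth bump with values in $[0,1]$, scaled to the slot and equal to one at its center. Elsewhere $F=F_0$. All these functions have $\Lambda=O(\sqrt\kappa)$.

Suppose $N_1+N_2<c\log\kappa$, with $c$ small and $\kappa$ large. Consider a completion with at most one additional nonempty slot. It vanishes on some interval $[\omega_0/1000,1000\omega_0]\subset[2\omega_1,\omega_2/2]$. Below this interval its values are within one of $-0.7$, and above it they are within one of $0.7$. The system $0.7(s-\omega_0)/(s+\omega_0)$ thus has error at most $1.002$. The output $G$ must therefore have error less than $1.16$ for every such completion.

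It follows that $-2.86<G(0)<-0.54$ and $0.54<G(\infty)<2.86$. Since $G$ is real of order one, there is a real $\lambda\neq0$ with
$$G(\mathrm i\omega)=\frac{G(\infty)\omega^2+G(0)\lambda^2+\mathrm i\omega\lambda\,(G(\infty)-G(0))}{\omega^2+\lambda^2}.$$
If $|\lambda|\le\omega_1/10$, then $\operatorname{Re}G(\mathrm i\omega_1)>0$, and the error exceeds $1.7$. The case $|\lambda|\ge10\omega_2$ is excluded in the same way.

The number of slots whose centers satisfy $0.9\le\omega/|\lambda|\le1.1$ is therefore $\gtrsim\kappa^{1/4}$, and one of them is undecided. At its center, $|\operatorname{Im}G(\mathrm i\omega)|>0.53$. Giving this slot the shape of the opposite sign makes the error exceed $1.23$, a contradiction. ∎

## 8. Conclusion

A system with error $O(\max\{\varepsilon_r,\Lambda/\kappa\})$ can be found from $O(r)$ large-scale norm computations and $O(r\log\log\kappa)$ evaluations. For $r\ge4$ and large $\kappa$, no deterministic method with the same access improves one count by more than a constant factor while keeping the other. The strategy of [11], which refines a small substitute at the frequencies of largest error, thus admits a global guarantee independent of the order of the system.

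The guarantee concerns Algorithm 1, and not the projection algorithm of [11]. The absolute constants in our operation counts are very large, and we have neither analyzed rounding errors nor implemented the method. A version with moderate constants would be of practical interest. It also remains to determine the best approximation factor attainable with $O(r\log\log\kappa)$ operations, which lies between 1.15 and 6, and whether the lower bounds persist for asymptotically stable systems.
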